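# Leading principal components from spatial signs: a sharp sample size condition in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the eigenvectors of the symmetrised spatial sign covariance matrix, and of the spatial sign covariance matrix with known centre, at elliptical distributions that may change with the sample size $n$. The dimension $p\ge3$ and the radial distribution are arbitrary. For a simple eigenvalue $\lambda_j$, $j<n$, that is comparable to the largest one, we show that the estimated eigenvector is consistent if and only if $\sum_{k\ne j}\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2=o(n)$. If the eigenvalues after the first two sum to at least a fixed fraction of the largest, the same condition makes the fixed-dimension normal approximation valid, uniformly over directions orthogonal to the eigenvector. Some such restriction is needed, and we find the exact thresholds for normality in a fixed-dimensional model with one dominant eigenvalue.

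*Keywords:* Asymptotic normality, eigengap, high-dimensional data, multivariate Kendall's tau, spatial sign vector

## 1. Introduction

Principal component analysis (PCA) can be made resistant to outliers by replacing the observations with their directions (Locantore et al., 1999; Marden, 1999). Using the directions of pairwise differences instead gives the symmetrised spatial sign covariance matrix, also called the multivariate Kendall's tau matrix (Visuri et al., 2000). Taskinen et al. (2012), extending Croux et al. (2002), derived the influence functions and limiting normal distributions of the eigenvectors of both matrices. In their limit theorem the distribution is fixed, and so are the dimension and the gaps between the eigenvalues.

In growing dimension, Han and Liu (2018) bounded the error of the first eigenvector of the symmetrised matrix. Their bound requires the operator norm error of the matrix to be small compared with the eigengap, and it gives no limiting distribution. Wang et al. (2026) constructed tests for spiked eigenspaces from the unsymmetrised matrix when $p$ and $n$ are proportional.

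More is known for the sample covariance matrix. Koltchinskii et al. (2020) proved asymptotic normality for Gaussian data with effective rank $o(n)$ and eigengap comparable to the largest eigenvalue. Smaller gaps are allowed under the relative rank conditions of Jirak and Wahl (2022) and in the spiked model of Agterberg (2023). Exact consistency criteria are considered in the recent preprint arXiv:2612.16989. These results concern sums of independent rank-one matrices. The symmetrised matrix is a U-statistic in which every term is normalised by all coordinates of two observations, and its distribution depends on the radial law.

In this paper, we find the sample size at which the limit theorem of Taskinen et al. (2012) takes effect. For $p\ge3$ and an eigenvalue comparable to the largest one, a single condition is necessary and sufficient for consistency, whatever the radial law. Unless the distribution is nearly planar, this condition also gives asymptotic normality with the classical variance. No moments are assumed and no logarithmic factor is lost. The unsymmetrised matrix is considered with known centre only.

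Section 2 introduces the estimators. In Section 3, we bound their asymptotic variances, state the main result and examine the case of a dominant eigenvalue. Section 4 contains some closing remarks, and all proofs are given in the Appendix.

## 2. Eigenvectors of sign covariance matrices

### 2.1. Notation

Let $x_1,\dots,x_n$ be independent observations from an elliptical distribution in dimension $p\ge3$, that is,
$$x_i=\mu+R_i\,\Gamma\Lambda^{1/2}y_i .$$
Here $y_i$ is uniform on the sphere of radius $\sqrt p$, and $R_i>0$ is independent of $y_i$ and has an arbitrary distribution. The matrix $\Gamma=(\gamma_1,\dots,\gamma_p)$ is orthogonal, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. We fix an index $j<n$ such that $\lambda_j$ is simple. The other eigenvalues may be multiple. Write
$$\tau_k=\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2},\qquad T=\sum_{k\ne j}\tau_k .$$
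The $\tau_k$ are the asymptotic variances of classical PCA at the normal model (Anderson, 1963).

### 2.2. Estimators and influence functions

Let $S(x)=x/|x|$ be the spatial sign, and put $S_k(x)=\gamma_k^TS(x)$. The two estimators are
$$\widehat{SCov}=\operatorname{ave}_i\,S(x_i-\mu)S(x_i-\mu)^T,\qquad \widehat{SSCov}=\operatorname{ave}_{i<l}\,S(x_i-x_l)S(x_i-x_l)^T .$$
We write $\hat C$ for either of them. Both have expectation $\Gamma\,\mathrm{diag}(\delta_1,\dots,\delta_p)\,\Gamma^T$, where
$$\delta_k=E\left[\lambda_kg_k^2/g^T\Lambda g\right],\qquad g\sim N(0,I_p).$$
Let $\hat p_j$ be a unit eigenvector for the $j$th largest eigenvalue of $\hat C$, chosen so that $\hat p_j^T\gamma_j\ge0$.

The influence function derived by Taskinen et al. (2012) is
$$IF(x)=\sum_{k\ne j}\frac{\psi_k(x)}{\delta_j-\delta_k}\,\gamma_k ,$$
where $\psi_k(x)=(S_jS_k)(x-\mu)$ for $\widehat{SCov}$ and $\psi_k(x)=2E[(S_jS_k)(x-x_2)]$ for $\widehat{SSCov}$. By symmetry the $\psi_k(x_1)$ are centred and uncorrelated. The asymptotic variance in a direction $a\perp\gamma_j$ is therefore
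$$v(a)=\sum_{k\ne j}v_k\,(a^T\gamma_k)^2,\qquad v_k=\frac{E\psi_k(x_1)^2}{(\delta_j-\delta_k)^2}.$$
We measure the error of the normal approximation by
$$K_n=\sup_{a\perp\gamma_j,\ a\ne0}\ \sup_{t}\left|\Pr\left(\sqrt n\,a^T\hat p_j\le t\sqrt{v(a)}\right)-\Phi(t)\right| .$$

## 3. Efficiency and limiting behaviour of the eigenvectors

### 3.1. Asymptotic variances

An approximation that is uniform over radial laws needs a uniform lower bound for $v_k$. We obtain one by comparison with the shape matrix of Dümbgen (1998). Put $u=S(R_1y_1-R_2y_2)$, $u'=S(y_1)$ and
$$\phi=E\left[\frac{p\,(u^Tu')^2-1}{p-1}\,\Big|\,R_1\right].$$
The coefficient corresponding to $v_k$ for Dümbgen's estimator is $v_k^D=4p^{-1}(p+2)E[\phi^2]\,\tau_k$. See (15) and Corollary 2 in Taskinen et al. (2012).

**Theorem 1.** *At every elliptical distribution with $p\ge3$ and $\lambda_j$ simple, $v_k\ge(p+2)\tau_k/p$ for $\widehat{SCov}$, and*
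$$v_k\ \ge\ v_k^D\ \ge\ \frac{(p+2)(p-2)^2}{p(p-1)^2}\,\tau_k\ \ge\ \frac5{12}\,\tau_k\qquad\text{for }\widehat{SSCov}.$$

The first statement is the inequality of Magyar and Tyler (2014). The second is its symmetrised counterpart: the eigenvectors of $\widehat{SSCov}$ are never asymptotically more efficient than those of Dümbgen's matrix.

### 3.2. Consistency and asymptotic normality in arbitrary dimension

For a constant $\kappa\in(0,1]$, consider the conditions
$$\lambda_j\ge\kappa\lambda_1, \tag{1}$$
$$\lambda_3+\dots+\lambda_p\ge\kappa\lambda_1. \tag{2}$$
Condition (1) is void for the first eigenvector. Condition (2) says that the distribution is not concentrated near a plane. Neither bounds the eigengap or $\lambda_p$ from below.

**Theorem 2.** *Assume (1) and (2). There are positive constants $c$, $C$ and $n_0$, depending only on $\kappa$, such that the following hold for both estimators, in every dimension and for every radial law.*

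*(i) $\frac5{12}\tau_k\le v_k\le C\tau_k$ for all $k\ne j$.*

*(ii) $K_n\le C(T/n)^{1/8}$, and*
$$\Pr\left(\left|\hat p_j-\gamma_j-\operatorname{ave}_iIF(x_i)\right|>(T/n)^{5/8}\right)\le C(T/n)^{1/8}.$$

*(iii) If $n\ge n_0$, then $\Pr\left(|\hat p_j-\gamma_j|\ge c\min\{1,T/n\}^{1/2}\right)\ge1/4$.*

For a fixed distribution with $p\ge3$ we may take $\kappa=\lambda_p/\lambda_1$. Part (ii) then gives Corollary 1 of Taskinen et al. (2012), together with a rate. Its main use is for distributions that vary with $n$.

**Corollary 1.** *Let the dimension $p\ge3$, the index $j<n$ and the elliptical distribution depend on $n\to\infty$, with $\lambda_j$ simple and (1) holding for a fixed $\kappa$. For both estimators,*
$$|\hat p_j-\gamma_j|\xrightarrow{P}0\quad\Longleftrightarrow\quad T/n\to0 .$$
*If (2) also holds, then either statement implies $K_n\to0$.*

Under (1) and (2), the normal approximation thus holds as soon as the estimator is consistent. For the first eigenvector, the consistency criterion needs no assumption on the spectrum other than $\lambda_1>\lambda_2$.

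As an example, let $j=1$ and $\Lambda=\mathrm{diag}(1+h,1,\frac12,\dots,\frac12)$ with $0<h\le1$. Then $T$ is of order $h^{-2}+p$, so the condition is that $p/n\to0$ and $\sqrt n\,h\to\infty$. The bound of Han and Liu (2018) gives consistency when $h^{-2}p\log p=o(n)$.

### 3.3. A dominant first eigenvalue

Condition (2) cannot simply be omitted from the statement on normality. When one eigenvalue dominates, $T$ is small, but the variance of the signs comes from rare observations. This creates a second threshold, which differs between the two estimators.

**Theorem 3.** *Let $p\ge3$ be fixed, $j=1$ and $\Lambda=\mathrm{diag}(1,\beta,\dots,\beta)$, where $\beta=\beta_n\to0$.*

*(i) For $\widehat{SCov}$, $K_n\to0$ if and only if $n^2\beta\to\infty$.*

*(ii) For $\widehat{SSCov}$, $K_n\to0$ for every sequence of radial laws if and only if $n\beta\to\infty$.*

Both estimators are consistent here, by Corollary 1. In the worst case over radial laws, symmetrisation squares the order of the sample size needed for normality. The unfavourable distributions in the proof are scale mixtures of two normal distributions.

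## 4. Conclusions

For leading components in dimension $p\ge3$, consistency of PCA based on spatial signs is decided by $T/n$ alone. Away from nearly planar distributions, the same ratio controls the normal approximation.

The condition $T=o(n)$ is sharp, but we do not claim that the exponents in Theorem 2(ii) are. We have not treated eigenvalues with $\lambda_j/\lambda_1\to0$, or the affine equivariant estimators in growing dimension. Estimating the centre in $\widehat{SCov}$ calls for conditions on the radial law even in fixed dimension (Dürre et al., 2014). The symmetrised estimator needs no centre.

## Appendix: proofs of the results

By equivariance we take $\mu=0$, $\Gamma=I_p$ and $\lambda_1=1$. Write
$$r=\operatorname{tr}\Lambda,\quad \sigma=n^{-1/2},\quad d_k=r\delta_k,\quad D=\mathrm{diag}(d_k),\quad \hat H=r\hat C,\quad Q=I_p-e_je_j^T,$$
and $W=g^T\Lambda g$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A numerical subscript, as in $\|\cdot\|_4$, denotes the corresponding moment norm of the modulus, Euclidean norm or operator norm. Constants $c$, $C$ and those in $O(\cdot)$ depend only on $\kappa$, except in the last two proofs.

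Insert $W^{-1}=\int_0^\infty e^{-tW}dt$ in the definition of $\delta_k$. This gives $\delta_k=\lambda_k\int_0^\infty(1+2t\lambda_k)^{-1}E[e^{-tW}]\,dt$, as in Dürre et al. (2016), and hence
$$\delta_j-\delta_k=(\lambda_j-\lambda_k)\,E[g_j^2g_k^2/W]. \tag{3}$$
Under the probability measure with density $g_j^2g_k^2$, the mean of $W$ is $r+2\lambda_j+2\lambda_k\le3r$. Jensen's inequality therefore yields
$$(d_j-d_k)/(\lambda_j-\lambda_k)\ge1/3. \tag{4}$$

**Proof of Theorem 1.** The vectors $u$ and $u'$ are uniform on the unit sphere, so $Eu_j^2u_k^2=1/(p(p+2))$. Put $f(u)=(S_jS_k)(\Lambda^{1/2}u)$. By (3),
$$\left(E[f(u)u_ju_k]\right)^2=\tau_k(\delta_j-\delta_k)^2/p^2 .$$
The Cauchy–Schwarz inequality gives the claim for $\widehat{SCov}$.

For $\widehat{SSCov}$ we have $\psi_k(x_1)=2E[f(u)\mid R_1,y_1]$. By orthogonal invariance, $E[\phi\,(u'u'^T-I_p/p)\mid u]$ is a constant multiple of $uu^T-I_p/p$. Multiplying by $u$ on both sides shows that the constant is $E\phi^2$. Thus
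$$E[\psi_k(x_1)\,\phi\,u_j'u_k']=2E[\phi^2]\,E[f(u)u_ju_k].$$
Since $E(\phi u_j'u_k')^2=E\phi^2/(p(p+2))$, the Cauchy–Schwarz inequality gives $v_k\ge v_k^D$.

Let $\vartheta$ be the angle between $y_1$ and $y_2$, and let $b=2R_1R_2/(R_1^2+R_2^2)\le1$. Then
$$1-(u^Tu')^2=\frac{R_2^2\sin^2\vartheta}{R_1^2+R_2^2-2R_1R_2\cos\vartheta}.$$
Exchanging $R_1$ and $R_2$, and using the symmetry of $\cos\vartheta$, we get
$$2E[1-(u^Tu')^2]=E\frac{\sin^2\vartheta}{1-b\cos\vartheta}=E\frac{\sin^2\vartheta}{1-b^2\cos^2\vartheta}\le1 .$$
Hence $E\phi\ge(p-2)/(2(p-1))$. The remaining inequalities follow from $E\phi^2\ge(E\phi)^2$. ∎

From here to the end of the proof of Theorem 2 we assume (1) and (2). Since $\tau_k\ge\kappa\lambda_k$, we have $T\ge\kappa(r-1)\ge\kappa^2$. Considering $\lambda_k\ge\lambda_j/2$ and $\lambda_k<\lambda_j/2$ separately, we also find
$$(\lambda_j-\lambda_k)^{-2}\le CT,\qquad k\ne j. \tag{5}$$
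Define $s=(r/W)^{1/2}\Lambda^{1/2}g$ and $\ell=\sum_{k\ne j}\hat H_{kj}(d_j-d_k)^{-1}e_k$.

**Lemma 1.** *For real $b$, both $\|b^Ts\|_{11/4}$ and $\|s_j\,b^Ts\|_{5/2}$ are at most $C|\Lambda^{1/2}b|$. Moreover, $|d_j-d_k|\le C|\lambda_j-\lambda_k|$ and $v_k\le C\tau_k$. For real nonzero $a\perp e_j$,*
$$\|a^T(\ell-\operatorname{ave}IF(x_i))\|_2\le C\sqrt{v(a)}/n,$$
*and the distribution function of $\sqrt{n/v(a)}\,a^T\ell$ is uniformly within $Cn^{-1/4}$ of $\Phi$.*

*Proof.* Group the indices by their residue modulo 3. In each group the eigenvalues sum to at least $(\lambda_3+\dots+\lambda_p)/3\ge cr$. Thus $Ee^{-tW/r}\le(1+ct)^{-3/2}$, and integrating against $t^{2/5}$ gives $E(r/W)^{7/5}\le C$. Hölder's inequality now bounds $\|b^Ts\|_{11/4}$ and, through (3), $|d_j-d_k|$.

Next, $|s_j|\le2|g_j|+\sqrt r\,1\{W<r/4\}$, and $\Pr(W<r/4)\le Ce^{-cr}$ by Gaussian concentration. So each fixed moment of $s_j$ is bounded, and Hölder's inequality bounds $\|s_jb^Ts\|_{5/2}$. With (4), this gives $v_k\le4E(s_js_k)^2/(d_j-d_k)^2\le C\tau_k$.

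The variable $a^T\ell$ is a sample mean or a U-statistic of order two. Its kernel is centred and has moment norm of order $5/2$ at most $C\sqrt{v(a)}$, by the above and Theorem 1. Its Hájek projection is $\operatorname{ave}a^TIF(x_i)$, and Hoeffding's decomposition gives the stated bound on the remainder.

The Berry–Esseen theorem (Petrov, 1995) bounds the normal approximation error of a standardised mean of independent copies of a centred variable $\xi$ by $Cn^{-1/4}(\|\xi\|_{5/2}/\|\xi\|_2)^{5/2}$. By Chebyshev's inequality, the remainder adds at most $Cn^{-1/3}$. ∎

We now **condition on $R_1,\dots,R_n$**, until stated otherwise. No constant will depend on their values.

Let $Y$ have rows $y_i^T$, and put $A=Y\Lambda^{1/2}$. Let $\alpha$ run through the unit vectors $e_i\in\mathbb R^n$ for $\widehat{SCov}$, and through the unit vectors $S(R_ie_i-R_le_l)$, $i<l$, for $\widehat{SSCov}$. With $w_\alpha=A^T\alpha$ and $s_\alpha=\sqrt r\,S(w_\alpha)$, we have $\hat H=\operatorname{ave}_\alpha s_\alpha s_\alpha^T$. Each $Y^T\alpha$ is spherical, so $s_\alpha$ is distributed as $s$ and $E\hat H=D$.

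For any matrix $B$ with $n$ rows and any vector-valued functions $\xi_\alpha$ of $w_\alpha$,
$$\operatorname{ave}|B^T\alpha|^2\le2\sigma^2\|B\|_F^2,\qquad \|\operatorname{ave}(\xi_\alpha-E\xi_\alpha)\|_2\le2\sigma\max_\alpha\|\xi_\alpha\|_2. \tag{6}$$
The first bound holds because each row index belongs to the support of at most a fraction $2/n$ of the $\alpha$. The second holds because terms with disjoint supports are independent.

On the product of spheres carrying $Y$, a real function $f$ with Lipschitz constant $L_f$ satisfies (Ledoux, 2001)
$$\operatorname{Var}f\le2E|\nabla f|^2,\qquad \Pr(|f-Ef|>t)\le2e^{-t^2/(6L_f^2)}. \tag{7}$$
We apply the first inequality to complex functions through their real and imaginary parts.

For any unit $\alpha\in\mathbb R^n$, the function $|A^T\alpha|$ is 1-Lipschitz with mean square $r$. Hence $\Pr(\,|\,|A^T\alpha|-\sqrt r\,|>t)\le Ce^{-ct^2}$. A union bound over a $1/4$-net of at most $9^n$ unit vectors shows that $\|AA^T-rI_n\|\le C_0(\sqrt{nr}+n)$ with probability at least $1-Ce^{-n}$, where $C_0$ is absolute. There are thus absolute constants $L_0\ge40$ and $L$ such that, with this probability,
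$$\|A\|\le L\sqrt n\ \ \text{if } r\le L_0n,\qquad AA^T\succeq\tfrac r2I_n\ \ \text{if } r\ge L_0n. \tag{8}$$

The next lemma separates a Lipschitz part from $\hat H$. We write $\partial$ for the derivative in any unit tangent direction at $Y$. Bounds on derivatives hold almost everywhere.

**Lemma 2.** *If $r\le L_0n$, then $\hat H=H+\Delta$, where $H$ is a bounded, Lipschitz, real symmetric matrix function of $Y$, and the following hold.*

*(a) $EH=D$, and $(JHJ,J\Delta J)$ is distributed as $(H,\Delta)$ for every diagonal sign matrix $J$.*

*(b) $\|\partial H\|\le C\sigma$, $|\partial He_k|\le C\sigma h_k$ and $|\partial H_{kl}|\le C\sigma h_kh_l$, where $\|h_k\|_4\le C\sqrt{\lambda_k}$.*

*(c) Let $\Pi$ be the permutation matrix exchanging $j$ and $k$. On the same probability space there is $H'$, distributed as $\Pi H\Pi$, with $\|H'-H\|_2\le C|d_k-d_j|$.*

*(d) $\|\Delta\|_2\le C\sigma$, $\|\Delta e_k\|_2\le C\sigma\sqrt{\lambda_k}$ and, for $k\ne j$, $\|\hat H_{kj}\|_2\le C\sigma\sqrt{\lambda_k}$.*

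*Proof.* Let $\omega(w)=\min\{4,r/|w|^2\}$, whose local Lipschitz constant is at most $\omega^*(w)=\min\{16,8/|w|\}$. Put
$$H^\circ=\operatorname{ave}\,\omega(w_\alpha)w_\alpha w_\alpha^T,\qquad \chi=\min\{1,(L+1-\sigma\|A\|)_+\},\qquad \mathcal H(A)=\chi H^\circ .$$
Define $H=D+\mathcal H(A)-E\mathcal H(A)$. For orthogonal $O$ we have $\mathcal H(AO)=O^T\mathcal H(A)O$, and the same is true of $\hat H$. As $AJ$ is distributed as $A$, this gives (a).

For (b), take $h_k=\sqrt{\lambda_k}+(\operatorname{ave}w_{\alpha k}^4)^{1/4}$, and note that $Ew_{\alpha k}^4\le3\lambda_k^2$. It suffices to consider $\|A\|\le(L+1)\sqrt n$. There, (6) gives
$$\operatorname{ave}(a^Tw_\alpha)^2\le C|a|^2,\qquad \operatorname{ave}|\partial w_\alpha|^2\le2\sigma^2,\qquad \operatorname{ave}(\partial w_{\alpha k})^2\le2\sigma^2\lambda_k .$$
Dropping the index $\alpha$, the product rule gives
$$|a^T\partial H^\circ b|\le\operatorname{ave}\left\{4|a^T\partial w||b^Tw|+4|a^Tw||b^T\partial w|+\omega^*(w)|\partial w||a^Tw||b^Tw|\right\}.$$
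For the first two bounds in (b), let $|a|=1$ and use $\omega^*(w)|a^Tw|\le8$ and the Cauchy–Schwarz inequality. For the third, use $\omega^*\le16$ and Hölder's inequality. The term $(\partial\chi)H^\circ$ obeys the same bounds, since $|\partial\chi|\le\sigma$, $\|H^\circ\|\le C$, $|H^\circ e_k|\le Ch_k$ and $|H^\circ_{kl}|\le4h_kh_l$.

The same calculation along a line segment shows that $\|\mathcal H(A')-\mathcal H(A)\|\le C\sigma\|A'-A\|_F$ for all matrices $A,A'$. Take $A'=Y\Pi\Lambda^{1/2}\Pi$, which is distributed as $A\Pi$, and put $H'=\Pi D\Pi+\mathcal H(A')-E\mathcal H(A')$. Since
$$E\|A'-A\|_F^2=2n(\sqrt{\lambda_j}-\sqrt{\lambda_k})^2\le2n(\lambda_j-\lambda_k)^2/\kappa,$$
part (c) follows from (4).

The matrix $\Delta$ is the centred version of $(\hat H-H^\circ)+(1-\chi)H^\circ$. The first term equals $\operatorname{ave}b_\alpha s_\alpha s_\alpha^T$, where $0\le b_\alpha\le1\{|w_\alpha|<\sqrt r/2\}$. The indicated event has probability at most $Ce^{-cr}$. By Lemma 1 and Hölder's inequality,
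$$E\|b_\alpha s_\alpha s_\alpha^T\|_F^2\le Cr^2e^{-cr}\le C,\qquad E|b_\alpha s_{\alpha k}s_\alpha|^2\le Cr\lambda_ke^{-cr}\le C\lambda_k,$$
and (6) applies. The second term vanishes with probability at least $1-Ce^{-n}$ by (8), while $\|H^\circ\|\le r\le L_0n$ and $|H^\circ e_k|^2\le4rh_k^2$. This proves the bounds on $\Delta$. The bound on $\hat H_{kj}$ follows from (6) and Lemma 1. ∎

For $\operatorname{Im}z>0$, let $G=(H-z)^{-1}$. By (a), $M=EG$ is diagonal. Write $M=\mathrm{diag}(m_k)$ and $\rho_k=Ge_k-m_ke_k$, and define
$$\Psi(\eta)=\sigma^2\sum_{k=1}^p\frac{\lambda_k}{(d_k-d_j)^2+\eta^2}.$$
The next lemma approximates $G$ near a suitable point. The idea of combining group invariance with concentration to control a resolvent comes from Pastur and Vasilchuk (2000) and Kargin (2015). Here the approximate invariance (c) takes the place of unitary invariance.

**Lemma 3.** *Let $H$ be bounded and Lipschitz and satisfy (a)–(c). There is $\theta_0>0$ such that, whenever $\Psi(\eta)\le\theta\le\theta_0$, some $z$ with $\operatorname{Im}z=\eta$ satisfies*
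$$1/m_k=(d_k-d_j-\mathrm i\eta)(1+O(\sqrt\theta)),\qquad \|\rho_k\|_4\le C\sqrt{\theta\lambda_k}\,|m_k| \tag{9}$$
*for all $k$, with the $O$-term at most $1/4$ in modulus, and*
$$\|G_{kj}+m_km_jH_{kj}\|_2\le C\sigma\sqrt{\theta\lambda_k}\,|m_km_j|,\qquad k\ne j. \tag{10}$$

*Proof.* Consider any $z$ with $\operatorname{Im}z\ge\eta$, and note that $\sigma^2/\eta^2\le\theta/\kappa$. Put
$$f_k=|m_k|h_k+|\rho_k|,\qquad N_k=\lambda_k|m_k|^2+\|\rho_k\|_2^2,\qquad U=U(z)=\sigma^2\sum_kN_k .$$
From $\partial G=-G(\partial H)G$, the symmetry $G^T=G$ and (b), we have
$$|\partial G_{kl}|\le C\sigma f_kf_l,\qquad |\partial\rho_k|\le C\sqrt\theta f_k .$$
Applying (7) to $|\rho_k|^2$ gives $\|\rho_k\|_4^4\le\|\rho_k\|_2^4+C\theta\|\rho_k\|_4^2\|f_k\|_4^2$. For small $\theta_0$, it follows that
$$\|\rho_k\|_4^2\le2\|\rho_k\|_2^2+C\theta\lambda_k|m_k|^2,\qquad \|f_k\|_4^2\le CN_k .$$
Applying (7) to $G_{kl}$ and summing over $l$ gives $\|\rho_k\|_2^2\le CUN_k$. Hence, if $U\le u_0$ for a small constant $u_0$,
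$$\|\rho_k\|_4^2\le C(U+\theta)\lambda_k|m_k|^2,\qquad U\le2\sigma^2\sum_k\lambda_k|m_k|^2. \tag{11}$$

Continue to assume $U\le u_0$, and let $G'=(H'-z)^{-1}$ with $H'$ as in (c). Then $G'e_j=m_ke_j+\rho'$, where $\rho'$ is distributed as $\Pi\rho_k$. The resolvent identity gives
$$m_j-m_k=E\left[(m_ke_j+\rho')^T(H'-H)(m_je_j+\rho_j)\right].$$
Here $E(H'-H)_{jj}=d_k-d_j$. We bound the other three terms by (c), (11) and Hölder's inequality, and divide by $m_jm_k$, to obtain
$$1/m_k-1/m_j=(d_k-d_j)\left(1+O(\sqrt{U+\theta})\right). \tag{12}$$
Further, $\operatorname{Im}m_j=\operatorname{Im}z\,(|m_j|^2+\|\rho_j\|_2^2)$ and $dm_j/dz=m_j^2+E\rho_j^T\rho_j$. Therefore
$$\operatorname{Im}(1/m_j)=-\operatorname{Im}z\,(1+O(U+\theta)),\qquad \frac{d}{dz}(1/m_j)=-1+O(U+\theta). \tag{13}$$

Let $\mathcal Z$ be the closed set of $z$ with $\operatorname{Im}z\ge\eta$, $\operatorname{Re}(1/m_j)=0$ and $U\le u_0$. On $\mathcal Z$, (12) and (13) give
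$$1/m_k=(d_k-d_j-\mathrm i\operatorname{Im}z)\left(1+O(\sqrt{U+\theta})\right).$$
Choose $u_0$ and $\theta_0\le u_0/8$ so that all these $O$-terms are at most $1/4$. Then (11) improves the bound on $U$ to $U\le4\Psi(\eta)\le4\theta\le u_0/2$ on $\mathcal Z$.

Since $H$ is bounded, $1/m_j=d_j-z+O(1/|z|)$ and $U\to0$ as $|z|\to\infty$, with constants that may depend on $H$. The intermediate value theorem on a high horizontal segment shows that $\mathcal Z$ is not empty. Its real parts are bounded, because $\operatorname{Re}m_j\ne0$ when $|\operatorname{Re}z|>\sup\|H\|$. So $\mathcal Z$ has a point with minimal imaginary part.

By (13) and the implicit function theorem, the set $\operatorname{Re}(1/m_j)=0$ is a graph over $\operatorname{Im}z$ near this point. Also $U<u_0$ nearby. The minimal imaginary part must therefore be $\eta$, and (9) holds at this point.

Finally, $G_{kj}+m_km_jH_{kj}$ has mean zero, and by (b) its derivative is bounded by
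$$C\sigma\left(|m_k|h_k|\rho_j|+|m_j||\rho_k|+|\rho_k||\rho_j|\right).$$
Now (10) follows from (7) and (9). ∎

We transfer these bounds to $\hat G=(\hat H-z)^{-1}$, with $z$ as in Lemma 3. For complex $a$ with $a_j=0$, let
$$\nu(a)^2=\sum_k|a_k|^2\lambda_k|m_k|^2,\qquad \rho_a=\sum_ka_k\rho_k .$$
Changing the sign of coordinate $k$ in (a) shows that the $\rho_k$, $k\ne j$, are orthogonal in mean square. The same is true of the $\Delta e_k$, of the $\hat H_{kj}$, and of the variables in (10). Thus
$$\|\rho_a\|_2\le C\sqrt\theta\,\nu(a),\qquad \|\Delta Ma\|_2\le C\sigma\nu(a). \tag{14}$$
As $\hat G=G-G\Delta\hat G$, the vector $\hat\rho=\hat Ge_j-m_je_j$ satisfies $\|\hat\rho\|_2\le\|\rho_j\|_2+\|\Delta\|_2/\eta^2\le C\sqrt\theta/\eta$. Moreover,
$$a^T\hat Ge_j=a^TGe_j-m_ja^TM\Delta e_j-(\Delta Ma)^T\hat\rho-\rho_a^T\Delta\hat Ge_j .$$
By (10), (14), (d) and the Cauchy–Schwarz inequality,
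$$\eta\,E\left|a^T\hat Ge_j+m_ja^TM\hat He_j\right|\le C\sigma\sqrt\theta\,\nu(a). \tag{15}$$

We shall also use the following remark. Suppose that a random vector $\xi$ satisfies $E|a^T\xi|\le b\,\nu(a)$ for all real $a\perp e_j$. Averaging over a standard normal $a\perp e_j$ gives
$$E|Q\xi|\le Cb\Big(\sum_{k\ne j}\lambda_k|m_k|^2\Big)^{1/2}. \tag{16}$$

**Proof of Theorem 2.** Part (i) is contained in Theorem 1 and Lemma 1. Write $q=\hat p_j$, and let $\mu_k(B)$ be the $k$th largest eigenvalue of a symmetric matrix $B$.

*Part (ii).* Put $\varepsilon=(T/n)^{1/4}$. We may assume that $\varepsilon$ is smaller than any given constant, since otherwise the claims are trivial. In particular, $r\le1+T/\kappa\le L_0n$.

Take $\eta=\sigma/\varepsilon$. By (4), $\Psi(\eta)\le C\varepsilon^2$, so Lemma 3 applies with $\theta=C\varepsilon^2$. Since $\eta\sqrt T=\varepsilon$, (5) and (9) give, for $k\ne j$,
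$$\eta m_j=\mathrm i+O(\varepsilon),\qquad \eta|m_k|\le C\varepsilon,\qquad m_k=(d_k-d_j)^{-1}(1+O(\varepsilon)). \tag{17}$$
Consequently $\nu(a)^2\le C\sum_k|a_k|^2\tau_k$. By (9),
$$\eta^2E\|G-M\|_F^2\le C\theta^2\eta^2/\sigma^2\le C\varepsilon^2,$$
and $\eta\|\hat G-G\|\le\|\Delta\|/\eta$. Hence $X=\|\eta\hat G-\mathrm ie_je_j^T\|$ satisfies $\|X\|_2\le C\varepsilon$. The same bound holds with $G$ in place of $\hat G$.

Suppose that a real symmetric $B$ satisfies $x=\|\eta(B-z)^{-1}-\mathrm ie_je_j^T\|\le1/100$. Comparing singular values shows that exactly one eigenvalue $\mu_*$ of $B$, counted with multiplicity, has $|\mu_*-z|<100\eta$. We call it the isolated eigenvalue. Put $\zeta=\eta/(\mu_*-z)$, and let $q_*$ be its unit eigenvector. Then $|\zeta|\ge1-x$ and $|\zeta q_*-\mathrm i(e_j^Tq_*)e_j|\le x$, so that
$$|\mu_*-z|\le2\eta,\qquad |Qq_*|\le2x,\qquad |\zeta-\mathrm i|\le2x. \tag{18}$$

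We must show that the isolated eigenvalue is the $j$th largest. For $0\le t\le1$, the matrix $H_t=D+t(H-D)$ satisfies (a)–(c) with constants independent of $t$. Let $z_t$ be given by Lemma 3, with $z_1=z$. On an event $\Omega_t$ of probability at least $1-C\varepsilon^2$, the matrix $H_t$ has an isolated eigenvalue relative to $z_t$. Denote its index by $I_t$.

Let $k(t)$ be the least $k$ with $\Pr(\Omega_t,\,I_t\le k)\ge1/3$. Then also $\Pr(\Omega_t,\,I_t\ge k(t))\ge1/3$. Thus each of the inequalities
$$\mu_{k(t)}(H_t)\le\operatorname{Re}z_t+2\eta,\qquad \mu_{k(t)}(H_t)\ge\operatorname{Re}z_t-2\eta$$
has probability at least $1/3$. By (7) and (b), this eigenvalue has variance at most $C\sigma^2=C\varepsilon^2\eta^2$. Chebyshev's inequality gives
$$\Pr\left(\Omega_t,\ |\mu_{k(t)}(H_t)-z_t|\le5\eta\right)\ge1-C\varepsilon^2>1/2, \tag{19}$$
and on this event $I_t=k(t)$.

Let $t$ and $t'$ be so close that $\|H_t-H_{t'}\|\le\eta$ surely, and take an outcome in both events (19). By (18), the two isolated eigenvectors have inner product at least $1/2$ in modulus. Evaluating $H_t-H_{t'}$ between them shows that their eigenvalues differ by at most $2\eta$. Weyl's inequality then gives $|\mu_{k(t')}(H_t)-z_t|\le5\eta$, so $k(t')=k(t)$. Hence $k(t)$ is constant. At $t=0$ the isolated eigenvalue is $d_j$, which has index $j$ by (4). Therefore $k(1)=j$.

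It follows that
$$\Omega=\{X\le1/100,\ \|\Delta\|\le\eta,\ |\mu_j(H)-z|\le5\eta\}$$
has probability at least $1-C\varepsilon^2$. On $\Omega$, $\mu_j(\hat H)$ is the isolated eigenvalue of $\hat H$, and (18) holds with $q_*=q$ and $x=X$. From $\zeta q=\eta\hat Gq$ we get, for complex $a$ with $a_j=0$,
$$\zeta\,a^Tq=q_j\,\eta\,a^T\hat Ge_j+\eta(\hat Ga-Ma)^TQq+\eta(Ma)^Tq. \tag{20}$$

Consider the first term on the right. By (15), (17), (d) and orthogonality,
$$E|\eta a^T\hat Ge_j-\mathrm ia^T\ell|\le C\varepsilon\sigma\nu(a),\qquad \|a^T\ell\|_2\le C\sigma\nu(a).$$
On $\Omega$ we also have $|\mathrm iq_j/\zeta-1|\le CX$.

For the second term, $\hat Ga-Ma=\rho_a-\hat G\Delta(Ma+\rho_a)$ has length at most $2|\rho_a|+|\Delta Ma|/\eta$ on $\Omega$. By (14) and $|Qq|\le2X$, the expected modulus of this term on $\Omega$ is at most $C\eta\varepsilon^2\nu(a)=C\varepsilon\sigma\nu(a)$.

For the third term, (17) gives $\eta\nu(Ma)\le C\varepsilon\nu(a)$. Let $b$ be the supremum of $E[1_\Omega|a^T(q-\ell)|]/\nu(a)$ over nonzero complex $a$ with $a_j=0$. It is finite, and dividing (20) by $\zeta$ shows that $b\le C\varepsilon\sigma+C\varepsilon(b+\sigma)$. Hence $b\le C\varepsilon\sigma$. By Theorem 1 and (16), for real $a\perp e_j$,
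$$E[1_\Omega|a^T(q-\ell)|]\le C\varepsilon\sigma\sqrt{v(a)},\qquad E[1_\Omega|Qq-\ell|]\le C\varepsilon^3 .$$
On $\Omega$ we have $1-q_j\le|Qq|^2\le|Qq-\ell|+2X|\ell|$, and $\|\ell\|_2\le C\varepsilon^2$. Thus $E[1_\Omega|q-e_j-\ell|]\le C\varepsilon^3$. Markov's inequality yields
$$\Pr\left(|a^T(q-\ell)|>\sigma\sqrt{\varepsilon v(a)}\right)\le C\sqrt\varepsilon,\qquad \Pr\left(|q-e_j-\ell|>\tfrac12\varepsilon^{5/2}\right)\le C\sqrt\varepsilon .$$
These bounds are uniform in the radii, so they hold unconditionally. Lemma 1 gives $\|\ell-\operatorname{ave}IF(x_i)\|_2\le C\sqrt T/n\le C\varepsilon^3$ and the normal approximation for $a^T\ell$. Since $n^{-1/4}\le C\varepsilon$, part (ii) follows.

*Part (iii).* Suppose first that $r\ge L_0n$. On the event in (8), $\hat H$ has rank at least $n-1\ge j$. Hence $q=A^Tb$ for some $b$ with $|b|^2\le2/r$. With probability at least $0.9$ we have $|Ae_j|^2\le10n$. On both events, $q_j^2\le20n/r\le1/2$, which proves the claim in this case.

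Now let $r<L_0n$. Fix a constant $\theta\le\theta_0$, to be chosen below, and choose $\eta$ with $\Psi(\eta)=\theta$. Let $\Psi_*=\theta-\sigma^2\lambda_j/\eta^2$ be the part of the sum with $k\ne j$. We claim that, for large $n$,
$$\Psi_*\ge c\min\{\theta,T/n\}. \tag{21}$$
This is clear if $\sigma^2\lambda_j/\eta^2\le\theta/2$. Otherwise $\eta^2\le2\sigma^2/\theta$, so $3\eta\le\kappa/2$ for large $n$. If then $|d_k-d_j|\le\eta$ for some $k\ne j$, we have $\lambda_k\ge\lambda_j/2$ by (4), and that term alone is at least $\theta/8$. If there is no such $k$, then $\Psi_*\ge cT/n$ by Lemma 1. This proves (21).

Put
$$Z^2=\sum_{k\ne j}\frac{\hat H_{kj}^2}{(d_k-d_j)^2+\eta^2}.$$
By (9), $\eta|m_jQM\hat He_j|\ge Z/2$. Since $q$ is an eigenvector of $\hat G$ and $\|\hat G\|\le1/\eta$,
$$\eta|Q\hat Ge_j|\le|Qq|+|q-e_j|\le2|q-e_j| .$$
Now (15) and (16) give
$$E\left(Z/2-2|q-e_j|\right)_+\le C\sqrt{\theta\Psi_*}. \tag{22}$$
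As $\eta$ does not depend on the radii, (22) also holds unconditionally, and we drop the conditioning.

By Theorem 1, (4) and the normal approximation in Lemma 1, there is $c_1>0$ such that $\Pr(\hat H_{kj}^2\ge c_1\sigma^2\lambda_k)\ge1/2$ for all $k\ne j$ and large $n$. Any weighted average of the indicators of these events is at least $1/4$ with probability at least $1/3$. Thus $\Pr(Z^2\ge c_1\Psi_*/4)\ge1/3$.

Choose $\theta$ so small that, by Markov's inequality, the variable in (22) exceeds $\sqrt{c_1\Psi_*}/8$ with probability at most $1/12$. Then $|q-e_j|\ge\sqrt{c_1\Psi_*}/16$ with probability at least $1/4$, and (21) completes the proof. ∎

**Proof of Corollary 1.** Along a subsequence on which (2) holds with $\kappa/2$ in place of $\kappa$, all claims follow from Theorem 2 and $E|\operatorname{ave}IF(x_i)|^2\le CT/n$.

It remains to consider subsequences on which $\lambda_3+\dots+\lambda_p<\kappa/2$. Then $j\in\{1,2\}$ and $r\le3$, so $\|\hat H-D\|_F=O_P(\sigma)$ by (6). Also $\sum_{l\ge3}\tau_l$ is bounded, and hence $T/n\to0$ if and only if $\sqrt n(1-\lambda_2)\to\infty$. In that case, (4) and the Davis–Kahan inequality give consistency.

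Otherwise $1-\lambda_2=O(\sigma)$ along a further subsequence. By (3) and $W\ge g_1^2$, we have $d_1-d_2\le3(1-\lambda_2)=O(\sigma)$. Let $k$ be the element of $\{1,2\}$ other than $j$. Row $k$ of the eigenvector equation reads
$$\hat H_{kj}\,q_j=(\mu_j(\hat H)-d_k)\,q_k-e_k^T(\hat H-D)Qq=O_P(\sigma)\,|Qq| .$$
Consistency would thus imply that $\sqrt n\,\hat H_{12}\to0$ in probability. But $\hat H_{12}$ has a bounded kernel, and by Theorem 1 and (4) its Hájek projection has variance $v_k(d_1-d_2)^2/n\ge c/n$. The central limit theorem gives a contradiction. ∎

**Proof of Theorem 3.** Constants may now depend on $p$. By rotational symmetry it suffices to take $a=e_2$. The kernel of $\hat C_{21}$, as a function of the standardised observation or difference $w$, is
$$\xi(w)=\frac{\sqrt\beta\,w_1w_2}{w_1^2+\beta|Qw|^2}.$$
Integrating over $g_1$ first gives $E\xi(g)^2\le C\sqrt\beta$. The event
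$$\mathcal E=\{\sqrt\beta\le|g_1|\le2\sqrt\beta,\ |g_2|\ge1,\ |Qg|\le2\}$$
has probability at least $c\sqrt\beta$, and on it $|\xi(g)|\ge1/8$.

We have $\delta_1-\delta_2\to1$. By (6), $\|\hat C-E\hat C\|=O_P(\sigma)$ and $|Q\hat Ce_1|=O_P(\sigma\beta^{1/4})$. The eigenvector equation is
$$(\mu_1(\hat C)-\delta_2)\,Qq=q_1Q\hat Ce_1+Q(\hat C-E\hat C)Qq .$$
It gives first $|Qq|=O_P(\sigma\beta^{1/4})$, and then, with Hoeffding's decomposition,
$$(\delta_1-\delta_2)\,q_2=\operatorname{ave}\psi_2(x_i)+O_P(\beta^{1/4}/n).$$

Put $V=E\psi_2(x_1)^2$. If $nV/\sqrt\beta\to\infty$, the remainder is negligible. By the Lindeberg–Feller theorem, $K_n\to0$ is then equivalent to Lindeberg's condition for $\psi_2$. Since $|\psi_2|\le1$, this condition holds if $nV\to\infty$. It fails if, along a subsequence, $nV$ is bounded and $\Pr(|\psi_2(x_1)|\ge1/16)\ge cV$.

For $\widehat{SCov}$, $V=E\xi(g)^2$ is of exact order $\sqrt\beta$, and (i) follows. For $\widehat{SSCov}$, Theorem 1 gives $V\ge c\beta$, so $n\beta\to\infty$ is sufficient for every sequence of radial laws.

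Conversely, suppose that $n\beta$ is bounded along a subsequence. Let $\pi=\min\{1/2,\,1/(n\sqrt\beta)\}$, and sample from $(1-\pi)N(0,\Lambda)+\pi N(0,t^2\Lambda)$. Put $\psi^\circ(w)=2E\xi(w-g)$. Integrating over the first coordinate, we find
$$|\psi^\circ(w)|\le2\sqrt\beta\,E|w_2-g_2|\int_0^\infty\frac{|\Phi'(x-w_1)-\Phi'(x+w_1)|}{x}\,dx\le C\sqrt\beta\,(1+|w_2|).$$
For fixed $n$ and $t\to\infty$, bounded convergence gives
$$\psi_2(\Lambda^{1/2}w)\to(1-\pi)\psi^\circ(w),\qquad \psi_2(t\Lambda^{1/2}w)\to2(1-\pi)\xi(w)+\pi\psi^\circ(w)$$
for every $w\ne0$. For each large $n$ we may therefore choose $t$ so that $V\le C(\beta+\pi\sqrt\beta)$ and, using $\mathcal E$, $\Pr(|\psi_2(x_1)|\ge1/16)\ge c\pi\sqrt\beta$.

Along the subsequence, $\pi\sqrt\beta=\min\{\sqrt\beta/2,\,1/n\}\ge c\beta$. Thus $V$ is of exact order $\pi\sqrt\beta$. It follows that $nV$ is bounded and $nV/\sqrt\beta\ge cn\pi\to\infty$. Lindeberg's condition fails, and $K_n$ does not tend to zero. ∎
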